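# Bounded filtering error for Brownian motion with a random sensor and its application to the moving-window technique

Claude

*Autonomous unpublished manuscript*

**Abstract.** The moving-window technique of Luo and Yau solves a nonlinear filtering (NLF) problem on a region of fixed width that follows the state. It presupposes that the conditional density does not spread as time goes on. In this paper, we investigate this premise for a Brownian state in $\mathbb R^d$ whose initial law has an exponential moment. The sensor is a known realization of a random field, and it may be bounded. It is a sum of i.i.d. compactly supported patches, whose integral is not deterministic and whose supremum has a finite moment of some positive order. We prove that for almost every such sensor, in every dimension and at every noise level, the error of the optimal filter is bounded uniformly in time, with a stretched exponential tail. As an application, a moving window of width $O(\log^8(T/\varepsilon))$ reproduces the optimal filter within $\varepsilon$ at all integer times up to $T$, with probability at least $1-\varepsilon$. For a bounded periodic sensor, in contrast, the mean square error grows linearly in time.

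## I. Introduction

A nonlinear filter can run in real time only if the work per observation stays under control while the state wanders. Consider the signal-observation model

$$dx_t=dv_t,\qquad dy_t=h(x_t)\,dt+dw_t,\qquad y_0=0, \tag{1.1}$$

where $v_t$ is a standard Brownian motion in $\mathbb R^d$, and $w_t$ is an independent scalar Brownian motion with $E[w_t^2]=St$, $S>0$. The unnormalized conditional density of the state satisfies the Duncan–Mortensen–Zakai (DMZ) equation [1]

$$d\sigma=\tfrac12\Delta\sigma\,dt+S^{-1}h\,\sigma\,dy_t. \tag{1.2}$$

The algorithm of [2], [3] moves most of the work of solving (1.2) off-line. Luo and Yau [4] implemented it with Hermite functions, which resolve the density only inside a "window". They fixed the width of the window in advance and translated it to follow the conditional mean. The approximation inside a window is now well understood, see [5]. Whether the density stays inside a window of bounded width is a question about the filtering problem itself. It asks whether the optimal error remains bounded as $t\to\infty$.

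The answer is positive for an injective linear sensor. Work on nonlinear filters with non-ergodic states, such as [6], [7], typically keeps the main feature of that case: a single observation already confines the state. A bounded sensor has no such property. A periodic one suffers from the cycle slips of phase tracking [8]. The natural remaining case is an irregular sensor, known to the observer and statistically alike everywhere. This is an idealization of terrain-aided navigation [9].

Two lines of research come closest to this case. The first concerns a random walk in a coloured scenery. Benjamini and Kesten [10] distinguished sceneries on $\mathbb Z$ and $\mathbb Z^2$ from exact observations. Matzinger and Rolles [11] reconstructed a scenery on $\mathbb Z$ under rare reading errors, and Löwe and Matzinger [12] reconstructed one on $\mathbb Z^2$ with many colours. These results identify the scenery, rather than bound the error in the present position.

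The second is the planted directed polymer, in which a noisy image of the whole space is observed at each step. Kim and Lamacraft [13] argued that tracking succeeds at every noise level in one dimension, and McCulloch and Nahum [14] found the same for the optimal filter in two dimensions. In three dimensions a noise threshold is expected [13], in line with the weak disorder phase of polymers [15].

We show that a random sensor has no such threshold in any dimension. Under the assumptions of section II.A, the mean square error is bounded uniformly in time, for every $S$ and almost every sensor (Theorem 3.1). As far as we know, this is new even for $d=1$.

The proof exploits a rare event. Suppose that the sensor happens to contain $N$ recognizable marks in a cube of side $r$, and that the state happens to return to this cube $N$ times. The logarithm of the probability of this event is of order $-N\log r$. Each return lasts a time $r^2$, so that, for $N$ close to $r^d$, every mark is read polynomially many times. The averages of the observations at $K$ fixed delays after a mark then measure $K$ weighted means of the sensor around it, each to polynomial accuracy. This yields about $KN\log r$ digits of the sensor, and $K$ is at our disposal. The event therefore identifies the location among far more candidates than the state can reach while waiting for it.

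Recognizing a pattern and studying the observations that follow it is a standard device in scenery problems [11], [12]. The use of a rare, very informative event as a test has a counterpart in the work of Junk and Lacoin [16] on polymers. The new ingredient here is an event whose information exceeds its cost by an arbitrary factor.

The rest of the paper is arranged as follows. Section II introduces the random sensors and two of their properties. Section III proves the uniform error bound. Section IV applies it to the moving-window technique and treats periodic sensors. The proof of Lemma 2.2 is given in the appendix.

## II. Random sensors

### A. Assumptions and notation

We write $|\cdot|$ for the maximum norm of a vector and $\|\cdot\|$ for the supremum norm of a function. The density of $v_t$ is $p_t$, and $\lfloor x\rfloor$ is taken coordinatewise. The sensor is

$$h(x)=\sum_{k\in\mathbb Z^d}g_k(x-k), \tag{2.1}$$

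where the *patches* $g_k$ are i.i.d., jointly measurable random functions. Put $\bar g_k=\int g_k\,dx$. We assume that

1. $g_0(x)=0$ for $|x|>R$, where $R$ is a constant;
2. $E\|g_0\|^a<\infty$ for some $a>0$;
3. $\bar g_0$ is not almost surely constant;
4. $x_0$, $v$, $w$ and $\omega=(g_k)_{k\in\mathbb Z^d}$ are independent, and $Ee^{|x_0|}<\infty$.

*Remark 2.1:* Conditions 1)–3) hold for a piecewise constant or spline map with nonconstant bounded i.i.d. heights, even if the heights take only two values. They hold for the convolution of white noise, or of a Poisson process, with a smooth compactly supported kernel of nonzero integral. They are preserved when $h$ is multiplied by a nonzero constant, or when a bounded $\mathbb Z^d$-periodic function is added to it.

The observer knows $\omega$. We write $P^\omega$ for the law of (1.1) with a given sensor, and $P$ for its average over $\omega$. A subscript $x$ means that $x_0=x$. The optimal estimate is

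$$\hat x_t=E^\omega[x_t\mid\mathcal Y_t],\qquad \mathcal Y_t=\sigma(y_s:s\le t).$$

The letters $c$ and $C$ denote positive constants that may change from line to line.

### B. Words carried by the sensor

By condition 3), we can fix $B$ such that the law of $\bar g_0$ on the event $\{\|g_0\|\le B\}$ has two support points $a_0<a_1$. For an integer $M\ge2$, let

$$\delta=\frac{a_1-a_0}{M},\qquad \mathcal C_i=\{g:\ \|g\|\le B,\ |\bar g-a_i|\le\delta/8\},\quad i=0,1.$$

These two classes are disjoint, and $\kappa=\min_iP(g_0\in\mathcal C_i)>0$.

A *cell* is a half-open lattice cube of integer side $b\ge M$. It *carries the symbol* $\nu\in\{1,\dots,M\}$ if, at each of its sites $k$, we have $g_k\in\mathcal C_1$ when $(k_1\bmod M)<\nu$, and $g_k\in\mathcal C_0$ otherwise. The sensor *carries the word* $W=(\nu_0,\dots,\nu_{n-1})$ *at* $z\in\mathbb Z^d$ if the cell $z+b(ie_1+[0,1)^d)$ carries $\nu_i$ for each $i$. At most one word of length $n$ is carried at $z$.

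Let $\tau=2nb^2$. The *word read* on $[s,s+\tau]$ is the word whose $i$th symbol is the smallest $\nu$ minimizing

$$\left|b^{-2}\big(y_{s+(2i+1)b^2}-y_{s+2ib^2}\big)-(a_0+\nu\delta)\right|.$$

The point of the next lemma is that $c_0$ does not depend on $M$.

**Lemma 2.1:** There is $c_0\in(0,1)$, depending only on $d$, such that for every $M$ some $b\ge M$ has the following property. Suppose that the sensor carries a word $W$ of length $n$ at $z$, and that $x$ lies within $b/4$ of the centre of the first cell. Then

$$P^\omega_x\big(W\text{ is read on }[0,\tau],\ \ |x_s-z|\le(n+3)b\text{ for }s\le\tau\big)\ge c_0^n.$$

*Proof:* Consider a cell carrying $\nu$. Extend its patches to all of $\mathbb Z^d$ by any patches that follow the pattern of $\nu$, and call the resulting sensor $\tilde h$. Then $\|\tilde h\|\le CB$. For large $b$, we have $\tilde h=h$ within $3b/8$ of the centre of the cell.

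As $s\to\infty$,

$$p_s*\tilde h(x)=\sum_kp_s(x-k)\bar g_k+o(1),$$

uniformly in $x$ and in the patches. Hence $\|p_{s_0}*\tilde h-(a_0+\nu\delta)\|\le\delta/4$ for some $s_0$ depending on $M$.

The function $\psi=\tilde h-p_{s_0}*\tilde h$ satisfies $\|p_s*\psi\|\le\|\tilde h\|\,\|p_s-p_{s+s_0}\|_{L^1}\to0$. By the Markov property,

$$E_x\Big(b^{-2}\int_0^{b^2}\psi(x_s)\,ds\Big)^2\le2\|\psi\|\,b^{-2}\int_0^{b^2}\|p_s*\psi\|\,ds\to0\qquad(b\to\infty).$$

Also $b^{-2}w_{b^2}\to0$ in probability. So the probability that the state stays within $3b/8$ of the centre during $[0,b^2]$, and yet a symbol other than $\nu$ is read, tends to zero uniformly.

By Brownian scaling, a state that starts within $b/4$ of the centre stays within $3b/8$ for time $b^2$ with probability at least $c_1(d)$. With probability at least $c_2(d)$, it then stays within $2b$ of this centre for a further time $b^2$ and ends within $b/4$ of the centre of the next cell. Take $b$ so large that the probability of a wrong symbol above is at most $c_1/2$. The lemma follows by iteration, with $c_0=c_1c_2/2$. ∎

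### C. Anti-concentration of weighted means

Several Gaussian means of the sensor are unlikely to take prescribed values simultaneously.

**Lemma 2.2:** Let $K\ge1$ and $\mathbf p=(p_1,\dots,p_K)$. There are $\eta_K,C_K>0$ such that the following holds for all large $L$. Let $F:\mathbb R^d\to\mathbb R^K$ be a deterministic measurable function with $|F(x)-\mathbf p(k/L)|\le\eta_K$ whenever $k\in\mathbb Z^d$, $L\le|k|\le2L$ and $|x-k|\le R$. Then

$$\sup_{\zeta\in\mathbb R^K}P\Big(\Big|\sum_{L\le|k|\le2L}\int F(x)g_k(x-k)\,dx-\zeta\Big|\le1\Big)\le C_KL^{-dK/2}.$$

The proof follows the Fourier method of Esseen [17] and Halász [18], and is given in the appendix.

## III. Uniform bound on the filtering error

### A. Formulation

Our main result is the following.

**Theorem 3.1:** Let $d\ge1$ and $S>0$ be arbitrary, and assume 1)–4). There are a constant $c>0$ and a random variable $C(\omega)\ge1$ with $EC(\omega)<\infty$ such that, for almost every sensor,

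$$P^\omega\big(|x_t-\hat x_t|>\rho\big)\le C(\omega)\exp(-c\rho^{1/8})\qquad\text{for all }t\ge0,\ \rho\ge0. \tag{3.1}$$

In particular, $\sup_{t\ge0}E^\omega|x_t-\hat x_t|^2<\infty$ almost surely.

The proof needs two preliminary results. The first provides a test of whether a piece of observation was produced by a given piece of the sensor. The true piece seldom passes it, but a false piece passes it far more seldom still.

**Proposition 3.2:** For every $D\ge1$ there are integers $\ell,\theta\ge1$, a number $q\in(0,1)$ and a measurable test, with the following properties. The test is applied to a path $y$ on $[0,\theta]$ and to the patches in $Q=\mathbb Z^d\cap[-\ell,\ell]^d$.

(i) For every fixed path $y$, the patches pass the test with probability at most $q^D$.

(ii) There is an event $G$, determined by $(x_s,w_s)_{s\le\theta}$ and the patches in $Q$, on which $|x_\theta|\le\ell$ and the observation (1.1) and these patches pass the test. Moreover, $P_x(G)\ge q$ whenever $|x|\le4\ell$.

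### B. Construction of the test

*Proof of Proposition 3.2:*

*Step 1: parameters.* Let $\alpha=\lceil3d/a\rceil$ and $\gamma=2\alpha+5d+3$. Fix $M$ with

$$\log M\ge2(d+2)\gamma\log(1/c_0),$$

and take $b$ from Lemma 2.1. Next fix an integer $K$, to be specified at the end. The numbers $\gamma$, $M$, $b$ and $\kappa$ do not depend on $K$. Finally, let $L$ be a large integer. All limits below are as $L\to\infty$ with $K$ fixed. Put

$$r=L^\gamma,\qquad \ell=r^2,\qquad n=\Big\lceil\frac{(d+2)\log r}{\log M}\Big\rceil .$$

For large $L$,

$$M^{-n}\le r^{-d-2},\qquad c_0^n\ge L^{-1},\qquad \tau=2nb^2\le C\log L. \tag{3.2}$$

Let $z_1,\dots,z_N$ be the points of $3L^2\mathbb Z^d$ in $[r/3,2r/3]^d$. Thus $cr^dL^{-2d}\le N\le r^d$.

For $e=1,\dots,N$, let $s_e=r^4+2(e-1)r^2$, and call $[s_e,s_e+r^2]$ the $e$th *leg*. Set $\theta=s_N+r^2$. A *trial* starts at each time $s=s_e+kr$, $0\le k<r$. It records the word read on $[s,s+\tau]$ and the vector $\zeta\in\mathbb R^K$ with entries

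$$\zeta_i=y_{s+\tau+iL^2+1}-y_{s+\tau+iL^2}.$$

A trial lasts less than $r$, so it lies inside its leg. There are $Nr\le r^{d+1}$ trials.

*Step 2: the test.* Suppose that the sensor carries a word $W_j$ of length $n$ at $z_j$. Define

$$\hat\Phi_j=\frac1N\sum_{\text{trials}}\mathbf 1\{\text{the word read is }W_j\}\,\zeta .$$

We compare it with a quantity computed from the sensor alone. Let $U$ be uniform on $[0,r]^d$ and independent of $v$. Let $f$ be the sum of the densities of $U+v_{kr}$ over $0\le k<r$. Define the measure

$$\mu_j(A)=\int f(x)\,P_x^\omega\big(W_j\text{ is read on }[0,\tau],\ \max_{s\le\tau}|x_s-z_j|\le\sqrt L,\ x_\tau\in A\big)\,dx,$$

and let $m_j$ be its total mass. We have $f\ge cr^{1-d}$ on $[r/4,3r/4]^d$. So Lemma 2.1 and (3.2) give

$$m_j\ge c\,r^{1-d}L^{-1}. \tag{3.3}$$

Let $\Phi_j\in\mathbb R^K$ have the entries

$$\Phi_{j,i}=\int\mu_j(dx')\int_0^1ds\int_{|x-z_j|\le L^2}p_{iL^2+s}(x-x')\,h(x)\,dx .$$

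We say that $j$ *matches* if the sensor carries a word at $z_j$ and

$$|\hat\Phi_j-\Phi_j|\le m_jL^{-d}. \tag{3.4}$$

The test is passed if at least $N/2$ indices match. It involves only $y$ and the patches in $Q$.

*Step 3: a fixed path.* Fix $y$. Condition on all patches outside the annuli $A_j=\{k:L\le|k-z_j|\le2L\}$. This determines which words are carried, and hence $\hat\Phi_j$. It also determines $\mu_j$, which depends only on the patches within $\sqrt L+R$ of $z_j$.

Among the remaining patches, $\Phi_j$ depends only on those in $A_j$. The matches are therefore conditionally independent. Moreover,

$$\frac{L^d}{m_j}\Phi_j=\text{constant}+\sum_{L\le|k|\le2L}\int F(x)\,g_{z_j+k}(x-k)\,dx,$$

where

$$F_i(x)=\int\frac{\mu_j(dx')}{m_j}\int_0^1p_{i+s/L^2}\Big(\frac{x+z_j-x'}{L}\Big)ds .$$

The measure $\mu_j$ is supported within $\sqrt L$ of $z_j$. Hence $F(x)=\mathbf p(k/L)+O(L^{-1/2})$ for $|x-k|\le R$, uniformly in the conditioning. By Lemma 2.2, each $j$ matches with conditional probability at most $C_KL^{-dK/2}$. For large $L$, the test is thus passed with probability at most

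$$2^N\big(C_KL^{-dK/2}\big)^{N/2}\le L^{-KN/5}. \tag{3.5}$$

*Step 4: a change of measure.* Let $G$ be the event that $|x_s|\le\ell-R$ throughout all legs and that the test is passed. The test uses increments of $y$ only inside the legs. So $G$ is determined by the state, the noise and the patches in $Q$.

Fix a starting point $|x|\le4\ell$. We define a law $\tilde P$ under which the sensor, the state and the noise are still independent.

- *The sensor.* Choose $W_1,\dots,W_N$ independently and uniformly from $\{1,\dots,M\}^n$. Then sample the patches conditionally on carrying $W_j$ at $z_j$ for all $j$.
- *The state.* The positions $x_{s_e}=U_e$ are independent and uniform on $[0,r]^d$. On each leg the state moves by an independent Brownian motion. The remaining time intervals are filled by Brownian bridges.
- *The noise* is unchanged.

The new law of the sensor has density at most $\kappa^{-Nnb^d}$ with respect to the old one. Consequently

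$$P_x(G)\ge\kappa^{Nnb^d}\,\tilde E[\mathbf 1_G\Lambda],$$

where

$$\Lambda=r^dp_{r^4}(U_1-x)\prod_{e=2}^Nr^dp_{r^2}\big(U_e-x_{s_{e-1}+r^2}\big).$$

Let $\xi_e$ be the displacement during the $e$th leg. Then

$$-\log\Lambda\le C\log r+C\sum_{e=1}^N\big(1+|\xi_e|^2/r^2\big).$$

The right side is nonnegative and has mean at most $CN$. By Markov's inequality, $\Lambda\ge e^{-C'N}$ with $\tilde P$-probability at least $3/4$, where $C'$ depends only on $d$.

In Step 5 we show that $\tilde P(G)\to1$. Since $n\le C\log L$, it follows that for large $L$

$$P_x(G)\ge\tfrac12\kappa^{Nnb^d}e^{-C'N}\ge L^{-A_0N}, \tag{3.6}$$

where $A_0$ does not depend on $K$.

*Step 5: the test is passed under $\tilde P$.* With probability tending to one, $|x_s|\le\ell-R$ on all legs. By Markov's inequality, it suffices to show that each $j$ matches with probability $1-o(1)$, uniformly in $j$. Fix $j$. The following three events have probability $1-o(1)$.

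(a) In every trial, the state oscillates by at most $\sqrt L/2$ while the word is read, and by at most $L^2/2$ altogether. Indeed, this fails with probability at most $Cr^{d+1}(e^{-cL/\tau}+e^{-cL^2/K})$.

(b) No trial reads $W_j$ without coming within distance $R$ of the cells of $W_j$ during the reading. If the state keeps away from these cells, the word read is a function of the state, the noise and the other patches. These are jointly independent of $W_j$. So (b) fails with probability at most $r^{d+1}M^{-n}\le1/r$.

(c) $|h(x)|\le CL^\alpha$ for $|x-z_j|\le L^2$. The conditioned patches are bounded by $B$, and condition 2) applies to the others. So (c) fails with probability at most $CL^{2d-a\alpha}$.

Define $\Phi_j'$ like $\hat\Phi_j$, with two changes. A trial is counted only if the state also stays within $\sqrt L$ of $z_j$ during the reading. In $\zeta$, the sensor $h$ is replaced by $h\mathbf 1_{\{|x-z_j|\le L^2\}}$. On (a) and (b), we have $\Phi_j'=\hat\Phi_j$.

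Given the sensor, $\Phi'_j$ is the average of $N$ i.i.d. vectors $Z_e$, one for each leg. Their mean is $\Phi_j$, by the Markov property at the end of each reading.

Let $V$ be the number of trials in one leg that start within $\sqrt L$ of $z_j$. The density of the state during a leg is at most $r^{-d}$, so $\tilde EV\le CL^{d/2}r^{1-d}$. After one such start, the expected number of later ones is at most $\sum_{k\le r}C\sqrt{L/(kr)}\le C\sqrt L$, as the first coordinate alone shows. Hence

$$\tilde EV^2\le CL^dr^{1-d}.$$

The noise is independent of the state. So for a sensor satisfying (c),

$$\tilde E\big[|Z_1|^2\mid\omega\big]\le C_KL^{2\alpha}\,\tilde EV^2\le C_KL^{2\alpha+d}r^{1-d}.$$

Chebyshev's inequality and (3.3) now give

$$\tilde P\big(|\Phi_j'-\Phi_j|>m_jL^{-d}\mid\omega\big)\le\frac{C_KL^{2\alpha+d}r^{1-d}}{Nm_j^2L^{-2d}}\le\frac{C_KL^{2\alpha+5d+2}}{r}=\frac{C_K}{L}.$$

Thus (3.4) holds with probability $1-o(1)$, and (3.6) is proved.

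Finally, choose $K\ge5A_0D$, then $L$ large enough, and put $q=L^{-A_0N}$. Statements (i) and (ii) follow from (3.5) and (3.6). ∎

### C. From the test to the position

Repeating the test gives a reliable position fix on every large scale. Let $t_i=256^i$.

**Lemma 3.3:** There is $i_0\ge2$ with the following property. For each $i\ge i_0$ there is a rule that declares every $z\in\mathbb Z^d$ *accepted* or not. It uses $\omega$ and the increments of $y$ on an interval of length $t_i$, and it commutes with lattice translations.

Apply the rule on $[0,t_i]$, and let $z^*=\lfloor x_{t_i}\rfloor$. Let $B_i$ be the event that $z^*$ is not accepted, or that some $z$ with $3t_i<|z-z^*|\le t_i^2$ is accepted. Then

$$\sup_xP_x(B_i)\le C\exp(-2^i/16).$$

*Proof:* Take the test of Proposition 3.2 with $D=8d+3$. Write $u=2^i$, so that $t_i=u^8$. Let $m=\lfloor\log u/\log(1/q)\rfloor$, so that

$$u^{-1}\le q^m\le(qu)^{-1}.$$

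For $z'\in\mathbb Z^d$, the $m$ boxes $z'+3l\ell e_1+Q$, $0\le l<m$, are disjoint. Denote their union by $Q(z')$. A pair $(s,z')$ *passes* if, for every $l$, the increments of $y$ on $[s+l\theta,s+(l+1)\theta]$ and the patches in the $l$th box pass the test.

The *attempt times* are $s=ku^6$, $0\le k<u^2$. We accept $z$ if there are $u/4$ passing pairs $(s,z')$ such that each $s$ is an attempt time, $|z'-z|\le t_i$, and the sets $Q(z')$ are pairwise disjoint. For large $i$ we have $m\theta\le u^6/2$. The event

$$H=\Big\{\max_{s\le t_i}|x_s-x_{t_i}|\le t_i/2\Big\}$$

fails with probability at most $Ce^{-ct_i}$.

*The true position.* Call the attempt at time $s$ successful if two things happen. First, $Q(\lfloor x_s\rfloor)$ is disjoint from the corresponding sets of all earlier attempts. Second, the translated event $G$ occurs in each of its $m$ boxes in turn.

Condition on the state and the noise up to the end of the previous attempt, and on the patches in the earlier sets. The first coordinate of $x_s$ has conditional density at most $u^{-3}$. So the first requirement fails with probability at most $Cm\ell u^2/u^3\le1/2$.

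Since the state is independent of the sensor, the patches outside the earlier sets are still i.i.d. under this conditioning. After each occurrence of $G$, the state is within $4\ell$ of the centre of the next box. By Proposition 3.2(ii), the attempt succeeds with conditional probability at least $q^m/2\ge1/(2u)$.

The number of successes therefore dominates a binomial variable with mean $u/2$. It is below $u/4$ with probability at most $e^{-u/16}$. If it is at least $u/4$ and $H$ occurs, then $z^*$ is accepted.

*A false position.* Condition on a state path in $H$, on the noise, and on the patches within $t_i$ of $z^*$. For large $i$, this determines $y$ on $[0,t_i]$.

Let $|z-z^*|>3t_i$. The sets $Q(z')$ with $|z'-z|\le t_i$ contain none of the conditioned patches. By Proposition 3.2(i), each pair passes with probability at most $q^{Dm}$, and pairs with disjoint sets pass independently. There are at most $3^du^{8d+2}$ pairs. So $z$ is accepted with probability at most

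$$\big(3^du^{8d+2}(qu)^{-D}\big)^{u/4}\le e^{-u}$$

for large $i$. A union bound over the at most $3^du^{16d}$ points $z$ completes the proof. ∎

*Proof of Theorem 3.1:* We first pass from $P$ to $P^\omega$. Let $\omega^k=(g_{k+l})_{l\in\mathbb Z^d}$ be the translated sensor, and define

$$\Psi_i(\omega)=\int_{[0,1)^d}P^\omega_x(B_i)\,dx,\qquad \Psi_i^*(\omega)=\sup_{n\ge0}\frac1{(2n+1)^d}\sum_{|k|\le n}\Psi_i(\omega^k).$$

Wiener's dominated ergodic theorem [19] states that, for a measure-preserving action of $\mathbb Z^d$, this maximal operator is bounded on $L^2$. Since $0\le\Psi_i\le1$, Lemma 3.3 gives

$$E\Psi_i^*\le C(E\Psi_i^2)^{1/2}\le C\exp(-2^i/32).$$

For $s\ge1$,

$$p_s(x-x')\le Cs^{-d/2}\exp\big(-|\lfloor x\rfloor-\lfloor x'\rfloor|^2/(4s)\big).$$

As a function of $\lfloor x\rfloor$, the right side is a nonnegative combination of normalized indicators of cubes centred at $\lfloor x'\rfloor$. Its total weight is at most $C$.

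Let $B_i(t)$ be the event $B_i$ for the interval $[t-t_i,t]$, and let $\sigma_0$ be the law of $x_0$. By the Markov property, for all $t\ge t_i+1$,

$$P^\omega(B_i(t))\le C\int\Psi_i^*\big(\omega^{\lfloor x'\rfloor}\big)\,\sigma_0(dx')\le C_1(\omega)\exp(-2^i/64), \tag{3.7}$$

where

$$C_1(\omega)=1+C\sum_{i\ge i_0}\exp(2^i/64)\int\Psi_i^*\big(\omega^{\lfloor x'\rfloor}\big)\,\sigma_0(dx')$$

has finite mean.

Now fix $t$, and put $z^*=\lfloor x_t\rfloor$. Let $I$ be the largest $i\ge i_0$ with $t_i\le t-1$, or $I=i_0-1$ if there is none. Then $t\le t_{I+1}+1$.

Set $X_{I+1}=0$. For $i=I,I-1,\dots,i_0$, let $X_i$ be the lexicographically first point within $3t_{i+1}$ of $X_{i+1}$ that is accepted on $[t-t_i,t]$. If there is no such point, let $X_i=X_{i+1}$. The estimator $X=X_{i_0}$ is $\mathcal Y_t$-measurable, and always

$$|X-X_i|\le4t_i,\qquad i_0\le i\le I+1. \tag{3.8}$$

Let $i_0\le i\le I$. Suppose that $|z^*|\le3t_{I+1}$ and that none of $B_i(t),\dots,B_I(t)$ occurs. We claim that $|X_l-z^*|\le3t_l$ for $l=I+1,\dots,i$. If this holds for $l+1$, then $z^*$ is a candidate for $X_l$. So $X_l$ is accepted and lies within $6t_{l+1}\le t_l^2$ of $z^*$. Since $B_l(t)$ does not occur, it lies within $3t_l$. This proves the claim, and (3.8) gives $|X-x_t|\le8t_i$.

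For $i>I$, (3.8) gives $|X|\le4t_i$. By condition 4), we also have $P^\omega(|x_t|>2t_i)\le Ce^{-t_i/4}$ for such $i$. With (3.7), the two cases yield

$$P^\omega\big(|x_t-X|>8t_i\big)\le CC_1(\omega)\exp(-2^i/64)\qquad\text{for all }i\ge i_0.$$

Since $2^i=t_i^{1/8}$, the bound (3.1) holds with $X$ in place of $\hat x_t$.

Finally, for real $k\ge1$, Jensen's inequality gives

$$E^\omega|x_t-\hat x_t|^k\le2^kE^\omega|x_t-X|^k\le C_1(\omega)(Ck)^{8k}.$$

Markov's inequality, with $k$ a small multiple of $\rho^{1/8}$, proves (3.1) for large $\rho$. Enlarging $C(\omega)$ covers the remaining $\rho$. ∎

*Remark 3.1:* For integer $t$, the estimator $X$ uses only the samples $y_0,y_1,\dots,y_t$. So (3.1) also holds at integer times for the optimal filter based on these samples. It holds as well when further observation channels are available.

## IV. Application to the moving-window technique

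### A. The width of the window

We consider the following version of the technique in [4]. Fix a half-width $L_w$, and let the first translating factor be $\beta_0=Ex_0$. On $[n,n+1]$, solve (1.2) in the window $\beta_n+(-L_w,L_w)^d$, discarding the mass that leaves it. Then take $\beta_{n+1}$ to be the mean of the normalized solution. The procedure keeps only the current density and the current window.

We define its output by the probabilistic representation of this equation. Let

$$\mathcal A_n=\{|x_s-\beta_i|<L_w\text{ for all integers }0\le i<n\text{ and }s\in[i,i+1]\}.$$

The windowed filter and the optimal filter are

$$\pi^w_n=\frac{P^\omega(x_n\in\cdot\,,\ \mathcal A_n\mid\mathcal Y_n)}{P^\omega(\mathcal A_n\mid\mathcal Y_n)},\qquad \pi_n=P^\omega(x_n\in\cdot\mid\mathcal Y_n),$$

and $\beta_n$ is the mean of $\pi_n^w$. Notice that the windowed filter steers its own window. It uses neither the optimal filter nor the tests of section III.

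**Theorem 4.1:** Assume 1)–4), and let $C(\omega)$ be as in Theorem 3.1. There is a constant $C$ such that the following holds for almost every sensor. If $T\ge2$, $0<\varepsilon\le1/8$ and

$$L_w\ge C\big[\log(C(\omega)T/\varepsilon)\big]^8,$$

then, with $P^\omega$-probability at least $1-\varepsilon$,

$$\max_{n\le T}\ \sup_A|\pi_n(A)-\pi_n^w(A)|\le\varepsilon .$$

*Proof:* Let $\rho=L_w/4$ and

$$H=\{|x_s-\hat x_n|\le\rho\text{ for all integers }0\le n\le T\text{ and }s\in[n,n+1]\}.$$

By (3.1) and the Gaussian tail of the increments, $P^\omega(H^c)\le\varepsilon^2$ if $C$ is large. By Doob's inequality, with probability at least $1-\varepsilon$,

$$P^\omega(H^c\mid\mathcal Y_n)\le\varepsilon\qquad\text{for all }n. \tag{4.1}$$

We work on this event and show by induction that $|\beta_n-\hat x_n|\le2\rho$. For $n=0$ the two points coincide, and $\pi_0^w=\pi_0$.

Suppose that the bound holds for all indices below $n$. This is a $\mathcal Y_n$-measurable condition, and under it $H$ implies $\mathcal A_n$. Hence $P^\omega(\mathcal A_n\mid\mathcal Y_n)\ge1-\varepsilon$. This gives the asserted bound on $\pi_n-\pi_n^w$.

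By (4.1), $\pi_n^w$ also gives mass at least $1-\varepsilon$ to $\{|x-\hat x_n|\le\rho\}$. Its support has diameter at most $8\rho$. Therefore $|\beta_n-\hat x_n|\le\rho+8\rho\varepsilon\le2\rho$, which completes the induction. ∎

### B. Periodic sensors

If the patches are deterministic, then $h$ is periodic, and Theorem 3.1 fails at every noise level.

**Proposition 4.2:** Let $h$ be bounded, measurable and $\mathbb Z^d$-periodic, and let $S>0$. Then there is $c>0$ such that $E|x_t-\hat x_t|^2\ge c\lfloor t\rfloor$ for all $t$.

*Proof:* By equivalence of norms, we may use the Euclidean norm. Reveal to the observer $x_0$ and the classes of $x_n$ modulo $\mathbb Z^d$ for all integers $n\le t$. This can only reduce the error.

Given these classes, the pieces of the state increments and of the noise on different unit intervals are independent. By periodicity, the increments of $y$ on each interval depend only on the corresponding piece and the class at its start. So the increments $x_{n+1}-x_n$ and $x_t-x_{\lfloor t\rfloor}$ remain independent given $y$ as well, and their conditional variances add up.

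Consider one unit interval. By Girsanov's theorem, there is a law $P'$ under which the state is unchanged and $y$ is independent of it, with $E(dP'/dP)^2\le e^{\|h\|^2/S}$. Under $P'$, given $y$ and the two classes, $x_{n+1}-x_n$ is a discrete Gaussian on a translate of $\mathbb Z^d$. Its largest atom is at most $1-c_1$, where $c_1=c_1(d)>0$.

Any estimator of this increment therefore errs by at least $1/2$ with $P'$-probability at least $c_1$. By the Cauchy–Schwarz inequality, it does so with $P$-probability at least $c_1^2e^{-\|h\|^2/S}$. Summing over the $\lfloor t\rfloor$ unit intervals proves the proposition. ∎

*Remark 4.1:* By Remark 2.1, a random perturbation of arbitrarily small supremum norm turns this linear growth into a bounded error.

## V. Conclusions

In this paper, we have shown that a Brownian state can be tracked for all time through almost every sensor of the form (2.1) satisfying 1)–4), whatever the dimension and the noise level. Consequently the moving-window technique of [4] needs only a polylogarithmic width up to time $T$, although the state travels a distance of order $\sqrt T$. For a bounded periodic sensor, the mean square error grows linearly.

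The constants come from a very rare event and are far too large to serve as a design rule. We do not claim that the exponent $1/8$ is optimal. The proof uses the absence of drift, which makes each return to a large cube inexpensive. Theorem 4.1 bounds the error caused by the window; the error of discretizing (1.2) inside it is a separate matter.

## Appendix: The proof of Lemma 2.2

Let $V_k=\int F(x)g_k(x-k)\,dx$, and let $\varphi_k$ be its characteristic function. Define $V_k'$ in the same way from an independent copy $g_k'$. The event

$$\|g_k\|\le B,\qquad\|g_k'\|\le B,\qquad|\bar g_k-\bar g_k'|\ge(a_1-a_0)/2$$

has a fixed positive probability. On it,

$$V_k-V_k'=(\bar g_k-\bar g_k')\,\mathbf p(k/L)+O(\eta_K).$$

For $\eta_K\le1$ this vector is bounded. So there is $\xi_0\in(0,1]$ such that $|\xi\cdot(V_k-V_k')|\le1$ on this event whenever $|\xi|\le\xi_0$. Since $1-\cos s\ge s^2/4$ for $|s|\le1$, we obtain for these $\xi$

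$$1-|\varphi_k(\xi)|^2=E\big[1-\cos\big(\xi\cdot(V_k-V_k')\big)\big]\ge c\,\big(\xi\cdot\mathbf p(k/L)\big)^2-C_K\eta_K^2|\xi|^2 .$$

The functions $p_1,\dots,p_K$ are real analytic. They are linearly independent, because they decay at different rates. Hence their Gram matrix on $\{1\le|x|\le2\}$ is positive definite. By convergence of Riemann sums, for small $\eta_K$ and large $L$,

$$\sum_{L\le|k|\le2L}\big(1-|\varphi_k(\xi)|^2\big)\ge2c_KL^d|\xi|^2 .$$

It follows that $\prod_k|\varphi_k(\xi)|\le\exp(-c_KL^d|\xi|^2)$ for $|\xi|\le\xi_0$.

A suitable multiple $\chi$ of a product of Fejér kernels is nonnegative, is at least $1$ on the unit cube, and has the form $\chi(z)=\int_{|\xi|\le\xi_0}e^{i\xi\cdot z}\hat\chi(\xi)\,d\xi$ with $\hat\chi$ bounded. Therefore

$$P\Big(\Big|\sum_kV_k-\zeta\Big|\le1\Big)\le E\chi\Big(\sum_kV_k-\zeta\Big)\le C_K\int_{\mathbb R^K}e^{-c_KL^d|\xi|^2}d\xi\le C_KL^{-dK/2}.\qquad∎$$

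## References

[1] A. Bain and D. Crisan, *Fundamentals of Stochastic Filtering*. Springer, 2009.

[2] S.-T. Yau and S. S.-T. Yau, "Real time solution of the nonlinear filtering problem without memory II," *SIAM J. Control Optim.*, vol. 47, 2008.

[3] X. Luo and S. S.-T. Yau, "Complete real time solution of the general nonlinear filtering problem without memory," *IEEE Trans. Automat. Control*, vol. 58, 2013.

[4] X. Luo and S. S.-T. Yau, "Hermite spectral method to 1D forward Kolmogorov equation and its application to nonlinear filtering problems," *IEEE Trans. Automat. Control*, vol. 58, 2013; arXiv:1301.1403.

[5] H. Hu and H. Yu, "Scaling optimized Hermite approximation methods," arXiv:2412.08044.

[6] N. Oudjane and S. Rubenthaler, "Stability and uniform particle approximation of nonlinear filters in case of non ergodic signals," *Stoch. Anal. Appl.*, vol. 23, 2005.

[7] R. Douc, E. Gassiat, B. Landelle and E. Moulines, "Forgetting of the initial distribution for nonergodic hidden Markov chains," *Ann. Appl. Probab.*, vol. 20, 2010.

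[8] Z. Schuss, *Nonlinear Filtering and Optimal Phase Tracking*. Springer, 2012.

[9] N. Bergman, L. Ljung and F. Gustafsson, "Terrain navigation using Bayesian statistics," *IEEE Control Syst. Mag.*, vol. 19, 1999.

[10] I. Benjamini and H. Kesten, "Distinguishing sceneries by observing the scenery along a random walk path," *J. Anal. Math.*, vol. 69, 1996.

[11] H. Matzinger and S. W. W. Rolles, "Reconstructing a random scenery observed with random errors along a random walk path," *Probab. Theory Related Fields*, vol. 125, 2003.

[12] M. Löwe and H. Matzinger, "Scenery reconstruction in two dimensions with many colors," *Ann. Appl. Probab.*, vol. 12, 2002.

[13] S. W. P. Kim and A. Lamacraft, "The planted directed polymer: inferring a random walk from noisy images," arXiv:2404.07263.

[14] E. McCulloch and A. Nahum, "Bayesian tracking of a diffusing target in two and three dimensions," arXiv:2609.00144.

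[15] E. Bolthausen, "A note on the diffusion of directed polymers in a random environment," *Comm. Math. Phys.*, vol. 123, 1989.

[16] S. Junk and H. Lacoin, "Strong disorder and very strong disorder are equivalent for directed polymers," arXiv:2402.02562.

[17] C.-G. Esseen, "On the Kolmogorov–Rogozin inequality for the concentration function," *Z. Wahrsch. Verw. Gebiete*, vol. 5, 1966.

[18] G. Halász, "Estimates for the concentration function of combinatorial number theory and probability," *Period. Math. Hungar.*, vol. 8, 1977.

[19] N. Wiener, "The ergodic theorem," *Duke Math. J.*, vol. 5, 1939.
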